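# Length and complexity bounds for a proximal Newton method with a step-to-gradient parameter

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximal method of Santos and Silva takes, as its next proximal parameter, a multiple $\gamma$ of the last step length divided by the gradient norm. We ask what this rule achieves once the bounds on the parameter and the angle test are removed. For $\gamma\ge 8$, plain backtracking and a relative residual test, we prove three results. (i) With a monotone line search, bounded iterates have finite length on every $C^1$ Kurdyka–Łojasiewicz function, whatever symmetric matrices replace the Hessians. (ii) With exact Hessians and steps of fixed relative accuracy, as delivered by the Lanczos method, the rule attains the optimal complexity $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ on functions bounded below with $\nu$-Hölder Hessian, $0<\nu\le1$, even with a nonmonotone line search. With a monotone one, it also adapts to the Łojasiewicz exponent, and its convergence is linear at a class of singular minimizers of arbitrarily high order. (iii) With Steihaug's truncated steps, it can need order $\varepsilon^{-5/3}$ iterations for a Lipschitz Hessian, already in two variables.

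**Keywords:** Proximal parameter; regularized Newton method; worst-case complexity; degenerate minimizers; Kurdyka–Łojasiewicz inequality; truncated conjugate gradients.

**AMS Classification:** 49M15; 65K05; 90C30; 90C60.

## 1 Introduction

Proximal point methods minimize $f$ through the regularized functions $f(x)+\|x-x_k\|^2/(2t_k)$. When each of these receives a single Newton step, efficiency depends on the choice of $t_k$. In their Algorithm INPPA, designed for degenerate nonconvex problems, Santos and Silva [18] use the rule

$$t_{k+1}=\gamma\,\frac{\|x_{k+1}-x_k\|}{\|\nabla f(x_k)\|}, \tag{1}$$

with $\gamma=100$ in their experiments. They project this value onto a fixed interval $[t_{\min},t_{\max}]$ and discard steps that fail an angle test. Their convergence proof rests on these safeguards and gives no rate. The general theory of nonmonotone gradient-related methods gives bounds of order $\varepsilon^{-2}$ for reaching $\|\nabla f\|\le\varepsilon$ [11], and a finite $t_{\max}$ rules out anything better (Remark 5.2).

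We ask what (1) does when it is left alone. The rule contains no exponent, no target accuracy and no estimate of a smoothness constant.

Three lines of work provide the benchmarks. First, for a $\nu$-Hölder Hessian the optimal order is $\varepsilon^{-(2+\nu)/(1+\nu)}$. The lower bound holds for a broad class of second-order methods [5], and for all methods when $\nu=1$ [4]. The order is attained for $\nu=1$ in [7, 12, 16, 25], and for every $\nu$ by the Newton-CG methods of [13, 23], which estimate a smoothness constant. Sirotenko [20] obtains the nonconvex and convex Hölder rates with one trust-region method, assuming exact subproblem solutions.

Second, rates at degenerate minimizers are known for cubic regularization [16, 26]. For convex functions they are also known for gradient regularization [8, 19], which is shown in [8] to converge linearly under uniform convexity of order up to four and matching smoothness. Third, the standard results on convergence of the whole sequence rest on an angle or conditioning hypothesis [1], or on a relative error inequality with a uniform constant [2, 17].

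In this work we show that (1) enforces an angle condition on average. With a monotone line search, this gives bounded iterates a finite length on Kurdyka–Łojasiewicz functions, with no hypothesis on the model matrices (Theorem 4.1).

The main result, Theorem 4.3, assumes $\gamma\ge8$, exact Hessians and steps of fixed relative accuracy. It bounds the number of iterations through the length of the trajectory, measured in units of the local radius on which the quadratic model is reliable. The optimal nonconvex order follows for every $\nu\in(0,1]$. With a monotone line search we also obtain the convex and Łojasiewicz rates, and a linear rate at singular minimizers where the third derivative vanishes to the appropriate order. The last result needs no convexity.

To our knowledge, these guarantees have not been obtained together for any method. In comparison with [20], the steps may be inexact and degenerate nonconvex minimizers are covered. The universal method of [23] regularizes by at least $\|\nabla f(x_k)\|^{1/2}$, so it is sublinear already on $x^4$. On the other hand, both of those methods are superlinear at nondegenerate minimizers, and ours is only linear (Remark 4.4).

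Santos and Silva stop the Krylov process as soon as it reaches their bound on the step length. We prove that this economy destroys optimality (Theorem 5.1).

The notation is fixed in Sect. 2. The algorithm and the auxiliary results are in Sect. 3, and the length and complexity bounds are in Sect. 4. Sect. 5 treats truncation, and Sect. 6 contains closing comments. An Appendix shows how accurate steps are computed.

## 2 Preliminaries

We consider the minimization of a function $f:\mathbb R^n\to\mathbb R$. Norms are Euclidean, and $\log^+=\max\{\log,0\}$. We write

$$f_k=f(x_k),\quad g_k=\nabla f(x_k),\quad G_k=\|g_k\|,\quad H_k=\nabla^2f(x_k),\quad \ell_k=\|x_{k+1}-x_k\|.$$

Given a symmetric matrix $B_k$, the model for the change in $f$ is $m_k(s)=g_k^\top s+\frac12s^\top B_ks$. The subproblem of [18], with its step length control, is

$$\min\Big\{m_k(s)+\frac{\|s\|^2}{2t_k}\;:\;\|s\|\le t_kG_k\Big\}. \tag{2}$$

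Real analytic functions, and $C^1$ functions definable in an o-minimal structure, are Kurdyka–Łojasiewicz (KL) functions [15]. We use the following form of this property [3, Lemma 6]. Let a $C^1$ KL function have the constant value $f_*$ on a compact set $\Omega$. Then there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, with $\varphi(0)=0$ and $\varphi'>0$, such that

$$\varphi'(f(x)-f_*)\,\|\nabla f(x)\|\ge1 \quad\text{if }\operatorname{dist}(x,\Omega)<\eta\text{ and }f_*<f(x)<f_*+\eta. \tag{3}$$

For analytic $f$, one can take $\varphi(v)$ proportional to $v^{1-\theta}$, where $\theta\in(0,1)$ is a Łojasiewicz exponent.

## 3 The algorithm

The step $s_k$ is an approximate solution of (2) satisfying

$$\|s_k\|\le t_kG_k,\qquad g_k^\top s_k<0,\qquad m_k(s_k)\le-\frac{\|s_k\|^2}{2t_k}, \tag{4}$$

and

$$\|s_k\|=t_kG_k\qquad\text{or}\qquad\Big\|g_k+\Big(B_k+\frac1{t_k}I\Big)s_k\Big\|\le\frac{\|s_k\|}{2t_k}. \tag{5}$$

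One such step is the *Steihaug step* [22]. Conjugate gradients are applied to $(B_k+I/t_k)s=-g_k$ from $s=0$ until the residual test in (5) holds. If, before that, a direction has nonpositive curvature or the next iterate would reach or cross the boundary of the ball, the current direction is followed to the boundary. The objective of (2) decreases along this path [22, Theorem 2.1], and every direction has a negative inner product with $g_k$. Hence (4) holds.

**Algorithm INPPA$_\infty$**

**Initialization.** Choose $x_0\in\mathbb R^n$, $t_0>0$, $\gamma\ge8$, $\gamma_1,\beta\in(0,1)$ and $\xi_{\max}\in[0,1)$. Set $k=0$, $Q_0=1$ and $C_0=f_0$.

**While** $g_k\neq0$ **do**

1. Compute $s_k$ satisfying (4) and (5).

2. Let $\alpha_k$ be the largest $\alpha\in\{1,\beta,\beta^2,\dots\}$ such that
$$f(x_k+\alpha s_k)\le C_k+\gamma_1m_k(\alpha s_k). \tag{6}$$

3. Set $x_{k+1}=x_k+\alpha_ks_k$ and $t_{k+1}=\gamma\ell_k/G_k$.

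4. Choose $\xi_k\in[0,\xi_{\max}]$, set $Q_{k+1}=\xi_kQ_k+1$ and $C_{k+1}=(\xi_kQ_kC_k+f_{k+1})/Q_{k+1}$, and increase $k$ by one.

The reference values $C_k$ are those of Zhang and Hager [24]. The line search is *monotone* if $\xi_{\max}=0$, in which case $C_k=f_k$.

There are four differences from INPPA. The parameter is not projected, and there is no angle test. Backtracking starts from the unit step, a variant tested in [18, Sect. 5.3]. Finally, the residual is compared with $\|s_k\|/t_k$, in the manner of Solodov and Svaiter [21], instead of being controlled by a forcing sequence.

The first assumption is in force throughout. The second is used only where it is named.

**Assumption A1.** The function $f$ is continuously differentiable and bounded below.

**Assumption A2 (accurate steps).** The function $f$ is of class $C^2$ and $B_k=H_k$. For each $k$ there is $\mu_k\ge1/t_k$ such that

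(a) $\mu_k=1/t_k$ or $\|s_k\|=t_kG_k$;

(b) $\|g_k+(H_k+\mu_kI)s_k\|\le\|s_k\|/(2t_k)$;

(c) $m_k(s_k)\le-\mu_k\|s_k\|^2/2$;

(d) $\|P_kg_k\|\le G_k/2$, where $P_k$ is the orthogonal projector onto the eigenspaces of $H_k$ with eigenvalues less than $-\mu_k$.

**Remark 3.1.** *Exact solutions of (2) are accurate. So are the steps of the Lanczos method [9], stopped as soon as (b) holds; condition (d) then needs no checking. If $H_k\succeq0$, the Steihaug step itself is accurate. These facts are proved in the Appendix.*

We denote by $S_k$ the segment from $x_k$ to $x_k+\min\{1,\alpha_k/\beta\}s_k$. It contains $x_{k+1}$ and has length at most $\ell_k/\beta$. Under Assumption A2, the iterations are divided into three sets:

$$\mathcal U=\{k:\alpha_k=1,\ t_k\mu_k\le7\},\qquad \mathcal N=\{k:\alpha_k=1,\ t_k\mu_k>7\},\qquad \mathcal D=\{k:\alpha_k<1\}.$$

They contain, respectively, the ordinary unit steps, the unit steps dominated by negative curvature, and the damped steps.

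### 3.1 Well-definedness and auxiliary results

We begin with the decrease provided by the line search. Let $c_0=2/(\gamma_1(1-\xi_{\max}))$.

**Lemma 3.2.** *Step 2 terminates, and for every $k$,*

$$f_k\le C_k,\qquad 0<\ell_k^2\le c_0\,t_k\,(C_k-C_{k+1}). \tag{7}$$

*Proof.* Assume $f_k\le C_k$, as is true for $k=0$. Since
$$f(x_k+\alpha s_k)-f_k-\gamma_1m_k(\alpha s_k)=(1-\gamma_1)\alpha g_k^\top s_k+o(\alpha),$$
the test (6) holds for small $\alpha>0$. For $\alpha\in[0,1]$,

$$m_k(\alpha s_k)=\alpha^2m_k(s_k)+(\alpha-\alpha^2)g_k^\top s_k\le\alpha^2m_k(s_k). \tag{8}$$

Thus $C_k-f_{k+1}\ge\gamma_1\ell_k^2/(2t_k)>0$. As $C_{k+1}$ is a convex combination of $C_k$ and $f_{k+1}$, we get $f_{k+1}\le C_{k+1}$. Finally, $C_k-C_{k+1}=(C_k-f_{k+1})/Q_{k+1}$, and $Q_{k+1}\le1/(1-\xi_{\max})$ by induction. □

An angle condition would make the decrease at least proportional to $G_k\ell_k$. By (1) and (7), it is instead at least proportional to $G_{k-1}\ell_k^2/\ell_{k-1}$. The next lemma shows that this serves equally well after summation. The summation device is familiar from [2].

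**Lemma 3.3.** *Let $w_k,r_k>0$, $0\le k\le N$, be such that $w_k\le G_k$ and $w_k/r_k$ is nonincreasing. Put $z_k=\ell_k/r_k$ and $z_{-1}=t_0G_0/(\gamma r_0)$. Then*

$$t_k\le\gamma z_{k-1}\frac{r_k}{w_k}\qquad(0\le k\le N), \tag{9}$$

$$\sum_{k=0}^Nz_k\le z_{-1}+c_0\gamma\sum_{k=0}^N\frac{C_k-C_{k+1}}{w_kr_k}. \tag{10}$$

*Proof.* For $k=0$, (9) says that $w_0\le G_0$. For $k\ge1$, (1) gives $t_k\le\gamma z_{k-1}r_{k-1}/w_{k-1}\le\gamma z_{k-1}r_k/w_k$.

Let $D_k=c_0\gamma(C_k-C_{k+1})/(w_kr_k)$. By (7) and (9), $z_k^2\le z_{k-1}D_k$, so $2z_k\le z_{k-1}+D_k$. Summation gives (10). □

A step in $\mathcal N$ may multiply the gradient by a large factor. Part (iii) below shows that the next multiplier then remains large, unless the Hessian has changed substantially.

**Lemma 3.4.** *Under Assumption A2, let $E_k=\ell_k\max_{x\in[x_k,x_{k+1}]}\|\nabla^2f(x)-H_k\|$. Then:*

*(i) $G_{k+1}\le G_k+\mu_k\ell_k+E_k$;*

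*(ii) if $\alpha_k=1$, then $|G_{k+1}-\mu_k\ell_k|\le\ell_k/(2t_k)+E_k$;*

*(iii) if $\mu_{k+1}\le\mu_k/2$, then $G_{k+1}\le5(G_k+E_k)$;*

*(iv) if $\alpha_k<1$, then $(1-\gamma_1)\mu_k\le\max_{x\in S_k}\|\nabla^2f(x)-H_k\|$.*

*Proof.* Put $d=\alpha_ks_k$, $\varrho=g_k+(H_k+\mu_kI)s_k$ and $e=g_{k+1}-g_k-H_kd$. Then $\|\varrho\|\le\|s_k\|/(2t_k)\le G_k/2$ and $\|e\|\le E_k$. The identity

$$g_{k+1}+\mu_kd=(1-\alpha_k)g_k+\alpha_k\varrho+e$$

gives (ii). It also gives $\|g_{k+1}+\mu_kd\|\le G_k+E_k$, and hence (i).

For (iii), observe that
$$\|(H_{k+1}+\mu_kI)d\|=\|\alpha_k(\varrho-g_k)+(H_{k+1}-H_k)d\|\le\tfrac32G_k+E_k.$$
Let $\Pi=I-P_{k+1}$. This projector commutes with $H_{k+1}$, and on its range $H_{k+1}+\mu_kI\succeq(\mu_k-\mu_{k+1})I\succeq\frac12\mu_kI$. Therefore $\mu_k\|\Pi d\|\le3G_k+2E_k$, and so $\|\Pi g_{k+1}\|\le4G_k+3E_k$. By A2(d), $\|\Pi g_{k+1}\|\ge\frac{\sqrt3}2G_{k+1}$, which proves (iii).

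For (iv), the displacement $d'=(\alpha_k/\beta)s_k$ was rejected by (6). Using $f_k\le C_k$, (8) and A2(c),
$$f(x_k+d')-f_k-m_k(d')>-(1-\gamma_1)m_k(d')\ge\tfrac12(1-\gamma_1)\mu_k\|d'\|^2.$$
By Taylor's theorem, the left side is at most $\frac12\|d'\|^2\max_{x\in S_k}\|\nabla^2f(x)-H_k\|$. □

## 4 Global convergence and complexity

### 4.1 Length of the trajectory

The first result applies to all steps satisfying (4) and (5), including Steihaug steps.

**Theorem 4.1.** *Let $f$ be a KL function, let the line search be monotone, and let the $B_k$ be arbitrary symmetric matrices. If $\{x_k\}$ is bounded, then $\sum_k\|x_{k+1}-x_k\|<\infty$. If $\{B_k\}$ is bounded as well, the limit of $\{x_k\}$ is stationary.*

*Proof.* We may assume that the sequence is infinite. The values $f_k$ decrease strictly to a limit $f_*$. The set $\Omega$ of cluster points is compact, $f=f_*$ on $\Omega$, and $\operatorname{dist}(x_k,\Omega)\to0$. After discarding finitely many iterations, (3) holds at every $x_k$.

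The numbers $w_k=1/\varphi'(f_k-f_*)$ are then nonincreasing and satisfy $w_k\le G_k$. Lemma 3.3 with $r_k=1$, together with the concavity of $\varphi$, gives

$$\sum_k\ell_k\le\frac{t_0G_0}\gamma+c_0\gamma\sum_k\varphi'(f_k-f_*)(f_k-f_{k+1})\le\frac{t_0G_0}\gamma+c_0\gamma\,\varphi(f_0-f_*).$$

Now let $\{B_k\}$ be bounded, and suppose that $G_k$ has a positive limit. Then $t_k\to0$ by (1), and $s_k\to0$ by (4). By (5), $G_k\le(\|B_k\|+3/(2t_k))\|s_k\|$, so $\|s_k\|\ge t_kG_k/2$ for large $k$. Hence $m_k(s_k)\le-G_k\|s_k\|/4$, whereas $f(x_k+s_k)-f_k-m_k(s_k)=o(\|s_k\|)$. Eventually $\alpha_k=1$ and $t_{k+1}\ge\gamma t_k/2$, which contradicts $t_k\to0$. □

**Remark 4.2.** *The first assertion fails if (1) is replaced by $t_k\equiv1$. Take $f=\|x\|^2/2$ in the plane and $\|x_0\|=1$. Choose counterclockwise steps with $\|s_k\|=1/(4k+4)$ and $x_k^\top s_k=-2\|s_k\|^2$. They solve (2) exactly for $B_k=y_ky_k^\top/\|s_k\|^2$, where $y_k=-x_k-s_k$, and they satisfy $f(x_k+s_k)-f_k=m_k(s_k)$. Since $\|x_{k+1}\|^2=\|x_k\|^2-3\|s_k\|^2>1/2$, the iterates spiral forever toward a circle.*

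### 4.2 Number of iterations

Put $u_k=\ell_k/t_k$, so that $u_k\le\alpha_kG_k$. Rule (1) reads $t_{k+1}/t_k=\gamma u_k/G_k$. Taking logarithms and summing gives the identity

$$N\log\gamma=\log\frac{t_N}{t_0}+\log\frac{G_0}{G_N}+\sum_{k=0}^{N-1}\log\frac{G_{k+1}}{u_k}. \tag{11}$$

An exact proximal step has $G_{k+1}=u_k$. A long run therefore requires many departures from exact proximal steps, and we shall charge these departures to the length in (10).

In the next statement, $w_k$ is a lower bound for the gradient norm, and $r_k$ is a radius within which the gradient of the model errs by at most $w_k$. A related radius is used in [19]. The algorithm knows neither of these numbers.

**Theorem 4.3.** *Suppose that Assumption A2 holds and that iterations $0,\dots,N$ are performed. Let $\nu\in(0,1]$. Let $w_k,r_k>0$, $0\le k\le N$, be such that $r_k$ and $w_k/r_k$ are nonincreasing, $w_k\le G_k$, and*

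$$\|\nabla^2f(x)-H_k\|\le\frac{w_k}{r_k}\Big(\frac{\|x-x_k\|}{r_k}\Big)^{\nu}\qquad\text{for all }x\in S_k. \tag{12}$$

*Put $\kappa=t_0G_0/r_0$. Then both $N+1$ and the number of evaluations of $f$ in these iterations are at most*

$$K\Big(\sum_{k=0}^N\frac{C_k-C_{k+1}}{w_kr_k}+\log\frac{G_0}{w_N}+\kappa+\log^+\frac1\kappa\Big), \tag{13}$$

*where $K$ depends only on $\nu,\gamma,\gamma_1,\beta$ and $\xi_{\max}$.*

*Proof.* The letter $K$ denotes constants of the stated kind, whose value may change. Set $G_{-1}=G_0$, $w_{-1}=w_0$, $r_{-1}=r_0$ and $\ell_{-1}=t_0G_0/\gamma$. Then $t_k=\gamma\ell_{k-1}/G_{k-1}$ and $z_{k-1}=\ell_{k-1}/r_{k-1}$ for all $k\ge0$. Define

$$Z_k=z_{k-1}+z_k,\qquad F_k=w_{k-1}Z_k^{1+\nu},\qquad \Lambda_k=\log\frac{w_{k-1}}{w_k}.$$

The monotonicity hypotheses give $0\le\log(r_{k-1}/r_k)\le\Lambda_k$. Also, $\sum_{k=0}^N\Lambda_k\le\log(G_0/w_N)$. By (12), $E_k\le w_kz_k^{1+\nu}$. Hence $E_k\le F_k$, and $E_{k-1}\le F_k$ when $k\ge1$. We estimate the terms of the sum in (11) on each of the three index sets.

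*Indices in $\mathcal U$.* By Lemma 3.4(ii), $G_{k+1}\le7.5\,u_k+E_k$. By (9), $E_k/u_k\le\gamma z_{k-1}z_k^\nu$. Since $1+\gamma z_{k-1}z_k^\nu\le(1+\gamma z_{k-1})(1+z_k)$, we obtain

$$\log\frac{G_{k+1}}{u_k}\le\log7.5+\gamma Z_k. \tag{14}$$

*Indices in $\mathcal D$.* Let $c_1=1/(\beta(1-\gamma_1))$. Lemma 3.4(iv) and (12) give $\mu_k\le c_1(w_k/r_k)z_k^\nu$. Consequently, using (9),

$$\mu_k\max\{\ell_{k-1},\ell_k\}\le c_1F_k,\qquad 1\le t_k\mu_k\le c_1\gamma z_{k-1}z_k^\nu. \tag{15}$$

In particular, $Z_k\ge1/(c_1\gamma)$.

We claim that $G_k\le K(G_{k-1}+F_k)$. This is trivial for $k=0$. If $k\ge1$ and $\mu_k\le\mu_{k-1}/2$, it follows from Lemma 3.4(iii). Otherwise $\mu_{k-1}\ell_{k-1}\le2c_1F_k$ by (15), and it follows from Lemma 3.4(i).

Another application of Lemma 3.4(i) and (15) gives $G_{k+1}\le G_k+KF_k$. As $w_{k-1}\le G_{k-1}$, we conclude that
$$\max\{G_k,G_{k+1}\}\le KG_{k-1}(1+Z_k)^2.$$
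Moreover, by the second part of (15),
$$\frac{G_{k-1}}{u_k}=\gamma\frac{\ell_{k-1}}{\ell_k}\le\gamma e^{\Lambda_k}\frac{z_{k-1}}{z_k}\le\gamma e^{\Lambda_k}z_{k-1}(c_1\gamma z_{k-1})^{1/\nu}.$$
We multiply these two inequalities and take logarithms. Additive constants are absorbed by the lower bound on $Z_k$, so that

$$\log\frac{\max\{G_k,G_{k+1}\}}{u_k}\le\Lambda_k+KZ_k. \tag{16}$$

*Indices in $\mathcal N$.* Here A2(a) gives $u_k=G_k$ and $t_{k+1}=\gamma t_k$. Let $\{i,\dots,j-1\}$ be a maximal block of consecutive indices of $\mathcal N$ within $\{0,\dots,N-1\}$. Its contribution to the sum in (11) is $\log(G_j/G_i)$. If $j=N$, this is at most $\log(G_N/w_N)$.

Suppose that $j<N$, so that $j\notin\mathcal N$. We show that $G_j\le KF_j$. If $\mu_j\le\mu_{j-1}/2$, parts (ii) and (iii) of Lemma 3.4 give
$$6.5\,G_{j-1}-E_{j-1}\le G_j\le5(G_{j-1}+E_{j-1}).$$
Hence $G_{j-1}\le4E_{j-1}$ and $G_j\le25F_j$.

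If instead $\mu_j>\mu_{j-1}/2$, then $t_j\mu_j>7\gamma/2>7$, which forces $j\in\mathcal D$. By (15), $\mu_{j-1}\ell_{j-1}\le2c_1F_j$. Lemma 3.4(ii) then gives $G_j\le\frac32\mu_{j-1}\ell_{j-1}+E_{j-1}\le KF_j$.

Since $G_i\ge w_i$, in both cases

$$\log\frac{G_j}{G_i}\le\log\frac{w_{j-1}}{w_i}+\log(KZ_j^{1+\nu})\le\sum_{k=i}^{j-1}\Lambda_k+KZ_j. \tag{17}$$

*Summation.* Insert (14), (16) and (17) in (11), and add the nonnegative term $\log(G_N/w_N)$ to account for a possible final block. Each $\Lambda_k$ occurs at most once and each $Z_k$ at most twice. Thus

$$N\log\frac\gamma{7.5}\le\log\frac{t_N}{t_0}+2\log\frac{G_0}{w_N}+K\sum_{k=0}^NZ_k.$$

By (9) and $r_N\le r_0$,
$$\log\frac{t_N}{t_0}\le\gamma z_{N-1}+\log\frac1\kappa+\log\frac{G_0}{w_N}.$$
The bound (13) on $N+1$ now follows from (10), because $\gamma\ge8$, $z_{-1}=\kappa/\gamma$ and $\kappa+\log^+(1/\kappa)\ge1$.

Finally, iteration $k$ evaluates $f$ exactly $1+\log(1/\alpha_k)/\log(1/\beta)$ times. For $k\in\mathcal D$ we have $1/\alpha_k\le G_k/u_k$, so (16) and (10) bound the total. □

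**Remark 4.4.** *The logarithmic dependence on the final accuracy is real. For a strictly convex quadratic and exact steps, $G_{k+1}=u_k$, so (11) gives $G_k/t_k=\gamma^{-k}G_0/t_0$. If the spectrum of the Hessian lies in $[\lambda_1,\lambda_n]$ with $\lambda_1>0$, then $\lambda_1\le\gamma/t_{k+1}\le\lambda_n+1/t_k$. Hence $t_k$ stays between positive constants, and the convergence is R-linear with factor exactly $1/\gamma$, whatever the condition number.*

We now specialize the theorem. For $0<\varepsilon<G_0$, let $N_\varepsilon$ be the first index $k$ with $G_k\le\varepsilon$.

**Corollary 4.5.** *Suppose that Assumption A2 holds and that $\|\nabla^2f(x)-H_k\|\le L\|x-x_k\|^\nu$ on every $S_k$, with $L>0$ and $\nu\in(0,1]$. Put $p=(2+\nu)/(1+\nu)$ and $\kappa=t_0(LG_0^\nu)^{1/(1+\nu)}$.*

*(i) For every $\xi_{\max}\in[0,1)$,*
$$N_\varepsilon\le K\Big(L^{\frac1{1+\nu}}\,(f_0-\inf f)\,\varepsilon^{-p}+\log\frac{G_0}\varepsilon+\kappa+\log^+\frac1\kappa\Big).$$

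*(ii) Let the line search be monotone, and suppose that $f_k\ge f_*$ and $G_k\ge c(f_k-f_*)^\theta$ for all $k$, with $c>0$ and $\theta\in(0,1]$. Then $N_\varepsilon=O(\varepsilon^{1/\theta-p})$ if $\theta p>1$, and $N_\varepsilon=O(\log(1/\varepsilon))$ otherwise.*

*The same bounds hold for the number of function evaluations.*

*Proof.* For any $N<N_\varepsilon$, apply Theorem 4.3 with $w_k=\min_{j\le k}G_j>\varepsilon$ and $r_k=(w_k/L)^{1/(1+\nu)}$. Then $w_kr_k=L^{-1/(1+\nu)}w_k^p$. Since $C_k\ge\inf f$, (i) follows.

In case (ii), monotonicity gives $w_k\ge\max\{\varepsilon,c(f_k-f_*)^\theta\}$. Therefore
$$\sum_{k=0}^N\frac{f_k-f_{k+1}}{w_k^p}\le\int_0^{f_0-f_*}\frac{dv}{\max\{\varepsilon,cv^\theta\}^p}.$$
Splitting the integral at $v=(\varepsilon/c)^{1/\theta}$ gives the stated orders. □

Two cases of (ii) deserve mention. If $f$ is convex with a bounded initial level set, then $\theta=1$ is admissible and $N_\varepsilon=O(\varepsilon^{-1/(1+\nu)})$. By Remark 3.1, this holds with Steihaug steps.

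If $f$ is analytic and the iterates are bounded, the segments $S_k$ lie in a bounded set, so $\nu=1$ is admissible. By Theorem 4.1, the iterates converge to a stationary point. The Łojasiewicz inequality at that point holds at all iterates after reducing $c$, and hence $N_\varepsilon=o(\varepsilon^{-1/2})$.

Condition (12) also lets the smoothness constant decrease along the run. The rule exploits this automatically.

**Corollary 4.6.** *Suppose that Assumption A2 holds, the line search is monotone and $x_k\to x_*$. Let $f$ be of class $C^3$ near $x_*$, and put $f_*=f(x_*)$. Assume that for some $q\ge3$ and $c,M>0$, and all $x$ near $x_*$,*

$$f(x)-f_*\ge c\|x-x_*\|^q,\qquad\|\nabla f(x)\|\ge c\,(f(x)-f_*)^{1-1/q},\qquad\|\nabla^3f(x)\|\le M\|x-x_*\|^{q-3}.$$

*Then $x_k\to x_*$ R-linearly.*

*Proof.* Discard finitely many iterations, so that all $S_k$ lie in the neighborhood where the hypotheses hold. Put $\rho_k=(f_k-f_*)^{1/q}$. Both $x_k$ and $x_{k+1}$ are within $c^{-1/q}\rho_k$ of $x_*$. Thus $S_k$ is within a fixed multiple of $\rho_k$ of $x_*$, and $\nabla^2f$ has Lipschitz constant $M'\rho_k^{q-3}$ on $S_k$, with $M'$ independent of $k$.

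Theorem 4.3 applies with $\nu=1$, $w_k=c\rho_k^{q-1}$ and $r_k=\sqrt{c/M'}\,\rho_k$. The product $w_kr_k$ is proportional to $f_k-f_*$, and
$$\sum_{k=0}^N\frac{f_k-f_{k+1}}{f_k-f_*}\le1+q\log\frac{\rho_0}{\rho_N}.$$
Hence $N\le K'(1+\log(\rho_0/\rho_N))$, with $K'$ independent of $N$. That is, $\rho_N\le\rho_0e^{1-N/K'}$. □

**Remark 4.7.** *The hypotheses on $f$ hold at the origin for $f(x)=\frac12x^\top Ax+h(x)$, where $A\succeq0$ and $h$ is a homogeneous polynomial of even degree $q\ge4$, positive on $\ker A\setminus\{0\}$. To see this, write $x=x'+x''$ with $x''\in\ker A$ and $x'\perp\ker A$. Near the origin, $f$ is comparable to $\|x'\|^2+\|x''\|^q$. By Euler's identity on $\ker A$, $\|\nabla f\|$ is at least a multiple of $\|x'\|+\|x''\|^{q-1}$. Such a function need not be convex in any neighborhood of its minimizer.*

## 5 Assessing the truncated steps

Assumption A2 asks the solver to continue after it reaches the boundary, which the Steihaug step does not do. The next result shows that Corollary 4.5(i) fails without this requirement.

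The example alternates two kinds of step. A truncated step creates a large gradient component in a direction of high curvature. The following step removes that component, but its presence in the denominator of (1) cancels the growth of the parameter.

**Theorem 5.1.** *Fix $t_0$ and the other parameters of the algorithm, and use Steihaug steps with $B_k=H_k$. There are $c,M>0$ with the following property. For every sufficiently small $\varepsilon>0$ there is $f\in C^\infty(\mathbb R^2)$ with*

$$f(0)-\inf f\le M,\qquad\|\nabla^2f\|\le M,\qquad\|\nabla^3f\|\le M,$$

*such that the run from $x_0=0$ satisfies $G_k\ge\varepsilon$ for all $k\le c\,\varepsilon^{-5/3}$.*

*Proof.* Implied constants depend only on the fixed parameters.

*The function.* Let $J$ be the least integer with $t:=\gamma^Jt_0\ge\varepsilon^{-1/3}$. For small $\varepsilon$ we have $J\ge1$ and $2\gamma\le t<\gamma\varepsilon^{-1/3}$. Define $\sigma>0$ by

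$$1+\sigma^2=\gamma^4\Big(1+\frac{\sigma^2}{(1+\gamma t)^2}\Big). \tag{18}$$

Since $\gamma^4/(1+\gamma t)^2\le1/4$, this equation has a solution, and $1\le\sigma\le2\gamma^2$.

Write $x=(y,v)$, and set
$$y_j=\varepsilon t_0\sum_{i=0}^{J-1}\gamma^i+j(1+\gamma)t\varepsilon\quad(j\ge0),\qquad v_0=0,\qquad v_j=-\frac{\sigma\varepsilon}{1+\gamma t}\quad(j\ge1),$$
$$a_j=(y_j,v_j),\qquad b_j=(y_j+t\varepsilon,\,-\sigma\varepsilon),\qquad\zeta_j=\frac{v_j+\sigma\varepsilon}t\in\Big(0,\frac{\sigma\varepsilon}t\Big].$$
Let $R$ be the largest $j$ with $y_j\le1/\varepsilon$. It is of order $1/(t\varepsilon^2)$, that is, of order $\varepsilon^{-5/3}$.

Fix a smooth function $\psi$ with $\psi(\tau)=-\tau$ for $\tau\le1$ and $\psi$ constant for $\tau\ge2$. Fix a smooth function $\chi$, supported in the unit disc and equal to $1$ near the origin. With $\rho=t\varepsilon/(2\gamma)$, define

$$f(x)=\psi(\varepsilon y)+\frac{v^2}2+\sum_{j=0}^{R-1}\chi\Big(\frac{x-a_j}\rho\Big)\Big[(\zeta_j-v_j)(v-v_j)-\frac{\sigma^2}{2t^2}(y-y_j)^2\Big].$$

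The summands have disjoint supports. Because $t^3\varepsilon\ge1$,
$$|\zeta_j-v_j|\le2\sigma\varepsilon/t=O(\rho^2),\qquad\sigma^2/t^2=O(\rho).$$
Thus the derivatives of order $i\le3$ of each summand are $O(\rho^{3-i})$. As $\rho\le1$, the required bounds on $f$ follow.

*The initial iterations.* Whenever $g_k^\top H_kg_k\le0$, the first conjugate gradient direction has nonpositive regularized curvature or a step size of at least $t_k$. In both cases the Steihaug step is $-t_kg_k$.

The first $J$ iterates lie on the line $v=0$, at distance at least $t\varepsilon/\gamma>\rho$ from all the $a_j$. There the gradient is $(-\varepsilon,0)$ and the Hessian is $\operatorname{diag}(0,1)$. The steps are $(t_k\varepsilon,0)$, their decrease is predicted exactly, and $t_{k+1}=\gamma t_k$. Hence $x_J=a_0$ and $t_J=t$.

*The cycle.* Suppose that the algorithm is at $a_j$, $j<R$, with parameter $t$. We compute the next two unit steps, and then verify that they are accepted.

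At $a_j$ we have $g=(-\varepsilon,\zeta_j)$ and $H=\operatorname{diag}(-\sigma^2/t^2,1)$, so $g^\top Hg\le0$. The step $-tg$ leads to $b_j$, and the parameter becomes $\gamma t$.

At $b_j$ we have $g=(-\varepsilon,-\sigma\varepsilon)$ and $H=\operatorname{diag}(0,1)$. The first conjugate gradient iterate is $-\tau g$, with $0<\tau\le(1+\sigma^2)/\sigma^2\le2$, and it is interior. The first coordinate of its residual has modulus $\varepsilon(1-\tau/(\gamma t))\ge\varepsilon/2$, while the tolerance in (5) is $O(\varepsilon/t)$. The solver therefore continues and returns the exact interior solution
$$s=\gamma t\varepsilon\Big(1,\frac{\sigma}{1+\gamma t}\Big).$$
This step leads to $a_{j+1}$. By (18), the new parameter is $\gamma\|s\|/\|g\|=t$.

At $a_j$, $b_j$ and $a_{j+1}$ we have $f=-\varepsilon y+v^2/2$ and $|v|\le\sigma\varepsilon$. For the first step, the actual and predicted changes are both $-t\varepsilon^2+O(\varepsilon^2)$. For the second, both are $-\gamma t\varepsilon^2+O(\varepsilon^2)$. Since $t\to\infty$ as $\varepsilon\to0$, and $C_k\ge f_k$, both steps satisfy (6) for small $\varepsilon$.

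The cycle thus repeats $R$ times, and the first coordinate of the gradient equals $-\varepsilon$ at every iterate. □

For small $\varepsilon$, all the matrices $H_k+I/t_k$ in this run are positive definite, so the loss is caused by stopping at the boundary. The run is unchanged under the residual test of [18, Sect. 5], whose tolerance is at most $G_k^2=O(\varepsilon^2)$.

**Remark 5.2.** *The upper safeguard also has to be removed. On $f(y)=\psi(\varepsilon y)$, started at $0$, a parameter bounded by $t_{\max}$ gives steps of length at most $t_{\max}\varepsilon$ while $y\le1/\varepsilon$. The gradient therefore has norm $\varepsilon$ for at least $1/(t_{\max}\varepsilon^2)$ iterations.*

## 6 Final remarks

The update (1) does the work of two devices that are usually added to a Newton method. It replaces the angle test in controlling the length of the trajectory. With accurate steps, it also replaces the estimation of a smoothness constant in attaining the optimal complexity. Steihaug steps retain the first property in general and the second for convex functions, but they lose the second for nonconvex functions.

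Some questions remain open. Theorem 5.1 is only a lower bound, and we have not determined the exact order for Steihaug steps. Theorem 4.1, Corollary 4.5(ii) and Corollary 4.6 are proved only for the monotone line search. Finally, our bounds count iterations and evaluations; they do not count the matrix-vector products within each subproblem.

## 7 Appendix

We justify Remark 3.1, omitting the index $k$. The Lanczos method [9] solves (2) on the successive Krylov spaces $\mathcal K_j=\operatorname{span}\{g,Hg,\dots,H^{j-1}g\}$. The proof uses the standard description of its residual by Ritz values; see, for instance, [10].

**Lemma 7.1.** *Let $\mathcal K$ be $\mathbb R^n$ or a Krylov space $\mathcal K_j$ of dimension $j$. Let $s$ be a global solution of (2) restricted to $\mathcal K$, with $B=H$ and Lagrange multiplier $\mu-1/t\ge0$. If A2(b) holds, then so do (4), (5) and the other parts of Assumption A2. Moreover, A2(b) holds whenever $H\mathcal K\subseteq\mathcal K$.*

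*Proof.* The optimality conditions [6, Corollary 7.2.2] state that A2(a) holds, that $H+\mu I$ is positive semidefinite on $\mathcal K$, and that $\varrho=g+(H+\mu I)s$ is orthogonal to $\mathcal K$. If $H\mathcal K\subseteq\mathcal K$, then $\varrho=0$, which proves the last assertion.

We have $g^\top s=-s^\top(H+\mu I)s\le0$. Equality would make $(H+\mu I)s$, and hence $g$, orthogonal to $\mathcal K$. This is impossible because $0\ne g\in\mathcal K$. Also, $m(s)=\frac12g^\top s-\frac\mu2\|s\|^2$. This proves (4) and A2(c), while (5) follows from A2(a) and A2(b).

If $\mathcal K=\mathbb R^n$, then $P=0$ and A2(d) holds. Otherwise, let $T$ be the irreducible tridiagonal matrix that represents $H$ on $\mathcal K_j$ in the Lanczos basis. We can write $\varrho=\pi(H)g$, where $\pi$ is a polynomial with $\deg\pi\le j$ and $\pi(-\mu)=1$. Orthogonality gives $\pi(T)e_1=0$.

The eigenvalues $\theta_1,\dots,\theta_j$ of $T$ are distinct, and its eigenvectors have nonzero first entries. Thus each $\theta_i$ is a root of $\pi$. Since $T+\mu I\succeq0$ and $\pi(-\mu)=1$, we get $\theta_i>-\mu$. Consequently,
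$$\pi(\lambda)=\prod_{i=1}^j\frac{\theta_i-\lambda}{\theta_i+\mu}\ge1\qquad\text{for }\lambda\le-\mu.$$
Therefore $\|Pg\|\le\|\varrho\|\le\|s\|/(2t)\le\|g\|/2$. □

If $H\succeq0$, every conjugate gradient iterate satisfies $\|s\|^2/t\le s^\top(H+I/t)s=-g^\top s$. Hence $\|s\|\le t\|g\|$, with equality only if $s=-tg$ and $Hg=0$, in which case the residual vanishes. The Steihaug step thus solves (2) on a Krylov space with $\mu=1/t$ and satisfies A2(b), so Lemma 7.1 applies.
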